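# A short proof of the limit theorem behind sharp asymptotic confidence sequences

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gnettner and Kirch (2025) obtain sharp asymptotic confidence sequences from a limit theorem for weighted suprema of studentised partial sums. We give a short proof of this theorem, assuming only a finite variance and a strongly consistent variance estimator. After Skorokhod embedding, the studentised sums are values of a Wiener process whose time and amplitude are multiplied by factors tending to one. A single continuity estimate then covers the whole time axis, so that neither the functional central limit theorem nor Hájek–Rényi inequalities are needed. We also prove the continuity of the limit law and settle an endpoint case in which the original statement needs a correction.

## 1. Introduction

A confidence sequence for the mean $\mu_X$ of iid observations $X_1,X_2,\ldots$ has to cover $\mu_X$ at all sample sizes simultaneously. For intervals centred at the sample mean, it can be calibrated by a limit theorem of the form

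$$\sup_{t\geqslant 1}\left|\frac{\rho(t/m)}{\sqrt m\,\widehat\sigma_t}\sum_{j=1}^t (X_j-\mu_X)\right|\xrightarrow{\mathcal D}\sup_{y>0}|\rho(y)W(y)|\qquad(m\to\infty),$$

where $\rho$ is a weight function, $\widehat\sigma_t^2$ a variance estimator and $W$ a standard Wiener process. This is the main result of Gnettner and Kirch (2025, Theorem 4.1). Their proof cuts the time axis into three ranges. It applies the functional central limit theorem to the middle range and a generalised Hájek–Rényi inequality to each outer range. Two further estimates treat the outer ranges of the Wiener process, and a lemma on interchanging limits joins the five pieces.

For known variance, invariance principles on an unbounded time domain go back to Müller (1968) and Robbins and Siegmund (1970). Weighted approximations under two moments, with optimal classes of weights, are due to Szyszkowicz (1996, 1997) and Csörgő et al. (1999); see Csörgő et al. (2007) for self-normalised versions on $[0,1]$. These results contain most of the difficulty, and we use none of them.

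Much of the recent work on confidence sequences relies on strong approximations, following Waudby-Smith et al. (2024). Extensions to bounded horizons (Mathis and Waudby-Smith, 2026) and to time series (Ge and Liu, 2026; Kutta and Shao, 2026) assume more than two moments. With only two moments, an almost sure approximation by $W(t)$ with error $o(\sqrt t)$ is in general impossible (Major, 1976).

In this paper, we start from the embedding of Skorokhod (1965). Combining it with the law of large numbers is the classical idea of Strassen (1964) and of the proof of Donsker's theorem in Breiman (1968, Sections 13.4–13.5). The comparison of $W$ at times whose ratio is close to one also belongs to that method (Kallenberg, 2002, Chapter 14). Our contribution is to put the weight, the random time and the variance estimator into one modulus of continuity whose law does not depend on $m$. The full theorem then takes about as much work as this textbook proof of Donsker's theorem alone.

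Sections 2 and 3 give the setting and the consequences for confidence sequences and tests. Section 4 contains the limit theorem and its proof.

## 2. Sharp confidence sequences for the mean

Throughout, $t$ and $m$ are positive integers and $\alpha\in(0,1)$. We adopt the framework of Gnettner and Kirch (2025).

**Definition 2.1.** Intervals $C_t(m;\alpha)$ form a sharp asymptotic $(1-\alpha)$-confidence sequence for $\mu_X$ if $\mathbb P(\mu_X\in C_t(m;\alpha)\text{ for all }t)\to1-\alpha$ as $m\to\infty$.

**Assumption $\mathcal M$.** The observations $X_1,X_2,\ldots$ are iid with mean $\mu_X$ and variance $\sigma_X^2\in(0,\infty)$. The estimators $\widehat\sigma_t\geqslant0$ satisfy $\widehat\sigma_t\to\sigma_X$ a.s.

**Assumption $\mathcal{BC}$.** The function $\rho:(0,\infty)\to[0,\infty)$ is not identically zero and is continuous on $(0,e_\rho)$, where $e_\rho=\sup\{s:\rho(s)>0\}$. For some $\gamma_1,\gamma_2\in[0,1/2)$,

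$$(A_1)\quad\rho(s)=O(s^{-\gamma_1})\ \text{ as }s\to0,\qquad\qquad(A_2)\quad\rho(s)=O(s^{\gamma_2-1})\ \text{ as }s\to\infty.$$

If $e_\rho<\infty$, then also

$$(A_3)\quad\rho(e_\rho)\leqslant\limsup_{s\uparrow e_\rho}\rho(s)<\infty.$$

In particular, $\rho$ is bounded on compact subsets of $(0,\infty)$ and continuous at every $y\neq e_\rho$.

Condition $(A_3)$ is void for open-end procedures, and it holds whenever $\rho$ is left-continuous at $e_\rho$. It is not listed by Gnettner and Kirch (2025), but their statement can fail without it. Remark 4.4 treats all weights that violate $(A_3)$, so that we obtain their theorem in every case in which it is true.

Let $\widehat\mu_t$ be the mean of the first $t$ observations, and put

$$Z_\rho=\sup_{y>0}\rho(y)|W(y)|,\qquad Z_\rho^+=\sup_{y>0}\rho(y)W(y).$$

With $c_\alpha$ the $(1-\alpha)$-quantile of $Z_\rho$, consider the open intervals

$$C_t(m;\alpha)=\widehat\mu_t\pm\widehat\sigma_t\,c_\alpha\,b_t(m),\qquad b_t(m)=\frac{\sqrt m}{t\,\rho(t/m)},\tag{1}$$

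which equal $\mathbb R$ if $\rho(t/m)=0$. Their coverage is governed by

$$Y_m(t)=\frac{\rho(t/m)}{\sqrt m}\cdot\frac1{\widehat\sigma_t}\sum_{j=1}^t(X_j-\mu_X),\tag{2}$$

where $1/\widehat\sigma_t$ is read as $0$ if $\widehat\sigma_t=0$.

The coverage result of Gnettner and Kirch (2025, Theorem 2.2) follows from Theorem 4.1 and Proposition 4.3 below.

**Theorem 2.2.** *Suppose that Assumptions $\mathcal M$ and $\mathcal{BC}$ hold and that $\widehat\sigma_t>0$ a.s. for all $t$. Then the intervals (1) form a sharp asymptotic $(1-\alpha)$-confidence sequence for $\mu_X$.*

**Proof.** By Proposition 4.3, $c_\alpha>0$ and $\mathbb P(Z_\rho<c_\alpha)=\mathbb P(Z_\rho\leqslant c_\alpha)=1-\alpha$. Coverage at time $t$ means $|Y_m(t)|<c_\alpha$. The probability of coverage at all times therefore lies between $\mathbb P(\sup_t|Y_m(t)|<c_\alpha)$ and $\mathbb P(\sup_t|Y_m(t)|\leqslant c_\alpha)$. Both tend to $1-\alpha$ by Theorem 4.1. $\square$

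## 3. Consequences for sequential testing

The two-sided test dual to (1) rejects the hypothesis $\mu_X=\mu$ as soon as $\mu\notin C_t(m;\alpha)$. The one-sided test rejects as soon as $\widehat\mu_t-\mu\geqslant\widehat\sigma_t\,c_\alpha^+\,b_t(m)$, where $c_\alpha^+$ is the $(1-\alpha)$-quantile of $Z_\rho^+$. Since $\mathbb P(Z_\rho^+\leqslant0)\leqslant1/2$, this quantile is positive at least for $\alpha<1/2$.

**Theorem 3.1.** *Let the assumptions of Theorem 2.2 hold with $\mu_X=\mu$. Then the probability that the two-sided test ever rejects tends to $\alpha$ as $m\to\infty$. The same holds for the one-sided test if $c_\alpha^+>0$.*

**Proof.** The first assertion restates Theorem 2.2. The one-sided rejection probability lies between $\mathbb P(\sup_tY_m(t)>c_\alpha^+)$ and $\mathbb P(\sup_tY_m(t)\geqslant c_\alpha^+)$. Both tend to $\alpha$ by Theorem 4.1 and Proposition 4.3. $\square$

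## 4. The limit theorem and its proof

**Theorem 4.1** (Gnettner and Kirch, 2025). *Suppose that Assumptions $\mathcal M$ and $\mathcal{BC}$ hold and that $\mathfrak l_m/m\to0$. Then, as $m\to\infty$,*

$$\sup_{t\geqslant\mathfrak l_m}|Y_m(t)|\xrightarrow{\mathcal D}Z_\rho\qquad\text{and}\qquad\sup_{t\geqslant\mathfrak l_m}Y_m(t)\xrightarrow{\mathcal D}Z_\rho^+.$$

Besides the strong law of large numbers and Slutsky's lemma, we use two textbook facts.

*Skorokhod embedding* (Kallenberg, 2002, Theorem 14.1). Let $(S_t)$ be a random walk whose iid steps have mean $0$ and variance $1$. On some probability space there are a standard Wiener process $W$ and random times $0=T_0\leqslant T_1\leqslant\cdots$, with iid increments of mean $1$, such that $(W(T_t))_{t\in\mathbb N}\overset{\mathcal D}{=}(S_t)_{t\in\mathbb N}$.

This is an exact identity, with no limit or weight in it. It is obtained by writing the step distribution as a mixture of centred laws on at most two points and, for each step, running the Wiener process until its increment hits a randomly chosen pair.

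*Growth of Wiener paths.* For every $\gamma<1/2$, almost surely,

$$W(y)=o(y^{\gamma})\ \text{ as }y\to0,\qquad W(y)=o(y^{1-\gamma})\ \text{ as }y\to\infty.\tag{3}$$

This is a weak form of the law of the iterated logarithm (Kallenberg, 2002, Theorem 13.18), which the original proof uses as well.

**Proof of Theorem 4.1.** *Step 1: A modulus of continuity.* For a continuous path $w$ and $0<\delta\leqslant1/2$, let

$$\Delta_\delta(w)=\sup\big\{\rho(y)\,|a\,w(\lambda y)-w(y)|\ :\ y>0,\ |a-1|\leqslant\delta,\ |\lambda-1|\leqslant\delta\big\}.$$

As a supremum of continuous functionals of $w$, this is measurable. Fix a Wiener path satisfying (3) for $\gamma_1$ and $\gamma_2$. By $(A_1)$ and $(A_2)$,

$$\rho(y)W(\lambda y)\to0\quad\text{as }y\to0\text{ or }y\to\infty,\quad\text{uniformly in }\lambda\in[1/2,3/2].\tag{4}$$

Hence, given $\varepsilon>0$, there is a compact interval in $(0,\infty)$ such that the $y$ outside it contribute at most $\varepsilon$ to $\Delta_\delta(W)$, for every $\delta$. On this interval $\rho$ is bounded, and $aW(\lambda y)\to W(y)$ uniformly as $(a,\lambda)\to(1,1)$. It follows that $Z_\rho<\infty$ and

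$$\Delta_\delta(W)\to0\quad\text{a.s. as }\delta\to0.\tag{5}$$

*Step 2: Replacing the data by a Wiener process.* Put $S_t=\sum_{j\leqslant t}(X_j-\mu_X)/\sigma_X$. The assertion concerns only distributions, so we may assume that $S_t=W(T_t)$. (If the estimators use additional randomness, draw them from their conditional law given $(S_t)_{t\in\mathbb N}$ on an enlarged space.) By Assumption $\mathcal M$ and the strong law of large numbers,

$$a_t:=\sigma_X/\widehat\sigma_t\to1\qquad\text{and}\qquad\lambda_t:=T_t/t\to1\qquad\text{a.s.},$$

where $a_t=0$ if $\widehat\sigma_t=0$. For every $m$, the process $W_m(y)=W(my)/\sqrt m$ is a standard Wiener process, and

$$Y_m(t)=\rho(t/m)\,a_t\,W_m(\lambda_t\,t/m).$$

Fix $\delta$. The set $E_\delta=\{t:|a_t-1|>\delta\text{ or }|\lambda_t-1|>\delta\}$ is a.s. finite and does not depend on $m$. Distinguishing $t\notin E_\delta$ from $t\in E_\delta$ gives

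$$D_m:=\sup_{t\geqslant1}\big|Y_m(t)-\rho(t/m)W_m(t/m)\big|\leqslant\Delta_\delta(W_m)+\sum_{t\in E_\delta}\frac{\rho(t/m)}{\sqrt m}\,\big|a_tS_t-W(t)\big|.\tag{6}$$

By $(A_1)$, each of the finitely many summands is $O(m^{\gamma_1-1/2})$, so the sum tends to zero a.s. Since $W_m$ has the law of $W$,

$$\limsup_{m\to\infty}\mathbb P(D_m>2\varepsilon)\leqslant\mathbb P(\Delta_\delta(W)>\varepsilon)\qquad\text{for all }\varepsilon>0.$$

As $\delta$ was arbitrary, (5) yields $D_m\xrightarrow{P}0$.

*Step 3: Filling in the grid.* The variable $\sup_{t\geqslant\mathfrak l_m}|Y_m(t)|$ differs by at most $D_m$ from $\sup_{t\geqslant\mathfrak l_m}\rho(t/m)|W_m(t/m)|$, which has the law of

$$G_m=\sup_{t\geqslant\mathfrak l_m}\rho(t/m)|W(t/m)|\leqslant Z_\rho.$$

For any positive $y\neq e_\rho$, the index $t=\lceil my\rceil$ eventually exceeds $\mathfrak l_m$, so continuity gives $\liminf_mG_m\geqslant\rho(y)|W(y)|$. By $(A_3)$, omitting $y=e_\rho$ does not change the supremum $Z_\rho$. Hence $G_m\to Z_\rho$ a.s., and Slutsky's lemma proves the first assertion.

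The same argument without absolute values proves the second. The point $e_\rho$ can again be omitted: by $(A_3)$ if $W(e_\rho)>0$, and otherwise because $\rho(y)W(y)=0$ for $y>e_\rho$. $\square$

**Remark 4.2.** The proof extends to dependent data for which, with a suitable constant $\sigma_X>0$,

$$S_t=W(T_t)+R_t,\qquad T_t/t\to1,\qquad R_t=o(\sqrt t)\qquad\text{a.s.}$$

Add to $E_\delta$ the finitely many $t$ with $|a_tR_t|>\delta\sqrt t$. The right-hand side of (6) then gains the term $\delta\sup_{y>0}\sqrt y\,\rho(y)$, which tends to zero with $\delta$ by Assumption $\mathcal{BC}$. Nothing else changes. The choice $T_t=t$ covers time series satisfying a strong invariance principle with error $o(\sqrt t)$, where $\sigma_X^2$ is the long-run variance.

To pass from Theorem 4.1 to exact coverage, one needs to know that the limit has no atom at the critical value. This holds however Theorem 4.1 is proved, and the point is left implicit by Gnettner and Kirch (2025). We verify it by a standard conditioning argument.

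**Proposition 4.3.** *Under Assumption $\mathcal{BC}$, $Z_\rho>0$ a.s., and $\mathbb P(Z_\rho=c)=\mathbb P(Z_\rho^+=c)=0$ for every $c>0$.*

**Proof.** For any $y$ with $\rho(y)>0$ we have $Z_\rho\geqslant\rho(y)|W(y)|>0$ a.s. Since $Z_\rho$ is the maximum of $Z_\rho^+$ and its analogue for $-W$, it remains to consider $Z_\rho^+$.

Suppose that $Z_\rho^+=c$. By (4), there is an $n\in\mathbb N$ such that $c$ is the supremum of $\rho W$ over $I_n=\{y\in[1/n,n]:\rho(y)>0\}$. The function $c/\rho-W$ is nonnegative on $I_n$. Along a sequence in $I_n$ with $\rho W\to c$, it equals $W\cdot(c/(\rho W)-1)$ and thus tends to zero. Therefore

$$W(1/n)=\inf_{y\in I_n}\left\{\frac c{\rho(y)}-\big(W(y)-W(1/n)\big)\right\}.$$

For each fixed $n$, the two sides are independent and the left one has a density, so this equality has probability zero. A union over $n$ completes the proof. $\square$

**Remark 4.4.** Suppose that $e=e_\rho<\infty$ and that $\rho$ satisfies Assumption $\mathcal{BC}$ except for $(A_3)$. Write $L=\limsup_{s\uparrow e}\rho(s)$. For the assertion $\sup_{t\geqslant\mathfrak l_m}|Y_m(t)|\xrightarrow{\mathcal D}Z_\rho$ there are three cases.

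(a) *If $L=\infty$, it holds with $Z_\rho=\infty$ a.s.* Theorem 4.1 applies to $\min(\rho,k)$ for each $k\in\mathbb N$, with a limit of at least $k|W(e)|$. By monotonicity in the weight, $Z_\rho=\infty$ a.s. and the statistic tends to infinity in probability.

(b) *If $L<\rho(e)$ and $e\in\mathbb N$, it holds.* The weight is locally bounded, so Steps 1 and 2 are unchanged. In Step 3 the point $e$ lies on every grid, so again $G_m\to Z_\rho$.

(c) *If $L<\rho(e)$ and $e\notin\mathbb N$, it is false.* Steps 1 and 2 still apply. Along the infinitely many $m$ with $me\notin\mathbb N$, Step 3 gives the limit $Z'=\sup_{y<e}\rho(y)|W(y)|\leqslant Z_\rho$. To see that the laws differ, choose $u\in(0,e)$ with $r=\sup_{u\leqslant s<e}\rho(s)<\rho(e)$. The normal variable $\xi=W(e)-W(u)$ is independent of the process $V(y)=W(y)-\xi\,(y-u)_+/(e-u)$, $y\leqslant e$, and

$$Z'\leqslant\sup_{y<e}\rho(y)|V(y)|+r|\xi|,\qquad Z_\rho\geqslant\rho(e)\big(|\xi|-|V(e)|\big).$$

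Thus $Z'<Z_\rho$ once $|\xi|$ exceeds a finite threshold depending only on $V$, which happens with positive probability.

## 5. Discussion and outlook

The proof rests on inequality (6), which replaces the functional central limit theorem, both Hájek–Rényi bounds and the separate treatment of the variance estimator. The partial sums are never truncated in time. Their only exceptional indices form a finite set that is the same for all $m$. For known variance, the conclusion $D_m\xrightarrow{P}0$ is a weighted approximation of the type established by Szyszkowicz (1996, 1997), and we do not claim it as a new result.

Kutta and Shao (2026) point out that the boundary conditions of Gnettner and Kirch (2025) exclude widths of iterated logarithm order. Our proof of Theorem 4.1 uses $(A_2)$ only for large $y$ in Step 1, where it can be relaxed to $\rho(y)=O((y\log\log y)^{-1/2})$. Indeed, $Z_\rho$ is then finite by the law of the iterated logarithm, and the expression in $\Delta_\delta(W)$ is at most $2\rho(y)|W(\lambda y)-W(y)|+\delta Z_\rho$. For small $\delta$, this is uniformly small over all large $y$, because

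$$\lim_{r\downarrow1}\ \limsup_{y\to\infty}\ \sup_{y\leqslant u\leqslant ry}\frac{|W(u)-W(y)|}{\sqrt{2y\log\log y}}=0\quad\text{a.s.}$$

(Kallenberg, 2002, Lemma 14.7). Hence (5) and Theorem 4.1 remain valid, and coverage is sharp whenever $c_\alpha$ is not an atom of $Z_\rho$.

For dependent observations, Gnettner and Kirch (2025, Remark 4.2) note that their argument needs only a functional central limit theorem and two maximal inequalities, which they propose to obtain from strong invariance principles. Remark 4.2 above reaches the conclusion directly from such a principle. Their argument remains useful when those three conditions can be checked but no embedding or strong approximation is available.

## References

Breiman, L., 1968. Probability. Addison-Wesley, Reading, MA.

Csörgő, M., Norvaiša, R., Szyszkowicz, B., 1999. Convergence of weighted partial sums when the limiting distribution is not necessarily Radon. Stochastic Process. Appl. 81, 81–101.

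Csörgő, M., Szyszkowicz, B., Wang, Q., 2007. On weighted approximations in $D[0,1]$ with applications to self-normalized partial sum processes. arXiv:0711.1384.

Ge, M., Liu, Y., 2026. Time-uniform dependent central limit theory. arXiv:2610.29288.

Gnettner, F., Kirch, C., 2025. A new and flexible class of sharp asymptotic time-uniform confidence sequences. arXiv preprint, February 2025.

Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer, New York.

Kutta, T., Shao, X., 2026. Anytime-valid inference for time series via self-normalization. arXiv:2611.26536.

Major, P., 1976. Approximation of partial sums of i.i.d.r.v.s when the summands have only two moments. Z. Wahrscheinlichkeitstheor. Verw. Geb. 35, 221–229.

Mathis, C., Waudby-Smith, I., 2026. Confidence horizons. arXiv:2608.03889.

Müller, D.W., 1968. Verteilungs-Invarianzprinzipien für das starke Gesetz der großen Zahl. Z. Wahrscheinlichkeitstheor. Verw. Geb. 10, 173–192.

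Robbins, H., Siegmund, D., 1970. Boundary crossing probabilities for the Wiener process and sample sums. Ann. Math. Statist. 41, 1410–1429.

Skorokhod, A.V., 1965. Studies in the Theory of Random Processes. Addison-Wesley, Reading, MA.

Strassen, V., 1964. An invariance principle for the law of the iterated logarithm. Z. Wahrscheinlichkeitstheor. Verw. Geb. 3, 211–226.

Szyszkowicz, B., 1996, 1997. Weighted approximations of partial sum processes in $D[0,\infty)$, I and II. Studia Sci. Math. Hungar. 31 and 33.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E.H., Ramdas, A., 2024. Time-uniform central limit theory and asymptotic confidence sequences. Ann. Statist. 52, 2613–2640.
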